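# Learning Revealing POMDPs without an Observation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable Markov decision process (POMDP) is revealing if future observations carry information about its hidden state. Revealing POMDPs can be learned from polynomially many episodes when there are few observations, or when the learner has a class containing the emission densities. Known methods that avoid these requirements pay exponentially in the memory of the policy. We show that neither cost is necessary. Suppose the learner has only a class of bounded tests whose expectations separate state distributions. Then it can compete with any finite class of history-dependent policies at the rate $\varepsilon^{-2}$, with logarithmic dependence on both classes and no dependence on the observation space. As a consequence, a discriminative encoder class suffices to learn a globally near-optimal policy from polynomially many episodes. The algorithm checks Bellman equations on artificial histories, spliced together from different episodes, against a growing set of witness functions.

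## 1 Introduction

An agent that acts on images or text rarely needs to generate them. In the fully observed case, theory supports this view. Block MDPs and low-rank MDPs can be learned from a class of feature maps alone, with the distribution of observations left unrestricted (Jiang et al., 2017; Modi et al., 2021). Does the same hold when observations give only noisy evidence about the state, so that good policies must remember the past?

For revealing POMDPs, existing results leave this open. Likelihood-based algorithms compete with all history-dependent policies, but must model the observations (Liu et al., 2022; Chen et al., 2023). The model-free algorithm of Uehara et al. (2022) needs no such model, but its sample complexity in this setting is exponential in the memory of the policy. The obstacle is that the Bellman error of a long-memory policy depends on the entire history, so it need not have low rank.

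Our starting point is the representation learning method of Modi et al. (2021) for low-rank MDPs. They use the fact that the backup of every function is linear in one low-dimensional vector. They replace the observation model by discriminators induced from the class already given to the learner. They then add violated discriminators, or *witnesses*, until an elliptical potential forces the process to stop.

We carry this method to POMDPs by separating two roles of the history: it carries information about the state, and it is an input to the policy. If the input is frozen at an artificial history, the Bellman error becomes linear in the state distribution. Our main lemma shows that these frozen errors, weighted by suitable witnesses, control the true Bellman error. The critics, artificial histories and witnesses are all built from the given classes and sampled observations.

**Summary of contributions**

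- Section 2 defines the setting, and Section 3 compares it with earlier work.
- Section 4 presents the algorithm SPLICE. Given revealing tests, it competes with an arbitrary finite class of history-dependent policies (Theorem 1).
- Section 5 obtains global optimality from a class of observation encoders (Theorem 2).
- Section 6 shows that a class containing the exact belief map would not suffice (Theorem 3).
- Section 7 gives an outline and the complete proofs. The appendix lists the standard tools used.

## 2 Problem Setting

A POMDP has horizon $H$, hidden states $[S]=\{1,\dots,S\}$, actions $[K]$, and an arbitrary measurable observation space $\mathcal X$. An episode starts at $s_1\sim\mu$. At layer $h$ the agent sees $x_h\sim O_h(\cdot\mid s_h)$, chooses $a_h$, and moves to $s_{h+1}\sim T_h(\cdot\mid s_h,a_h)$. The quantities $\mu,O,T$ are unknown. We split a trajectory into a *history* and a *future*,
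$$\tau_h=(x_1,a_1,\dots,x_{h-1},a_{h-1}),\qquad \omega_h=(x_h,a_h,\dots,x_H,a_H).$$

A policy $\pi$ maps $(\tau_h,x_h)$ to an action. Randomized policies are covered by appending an independent seed to each observation. Rewards are part of the observations, so the payoff is a known function $R(\tau_{H+1})\in[0,1]$. Let $V^\pi=\mathbb E_\pi[R]$ and $d_h^\pi(s)=\mathbb P_\pi(s_h=s)$.

We write $\mathbb E_{\pi,h}$ for expectation when $\pi$ chooses $a_1,\dots,a_{h-1}$ and all later actions are uniformly random. In this experiment, the law of $\omega_h$ given $\tau_h$ and $s_h=s$ depends only on $s$. We call it $Q_{h,s}$, and write $Q_{h,s}[f]$ for the mean of $f$. Finally, $\operatorname{ac}(\mathcal F)$ is the convex hull of $\mathcal F\cup-\mathcal F$.

**Assumption 1 (Revealing tests).** The learner is given $\Lambda\ge1$ and finite classes $\mathcal G_h$ of $[-1,1]$-valued functions of $\omega_h$ such that, for all $h\in[H]$ and $v\in\mathbb R^S$,
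$$\max_{g\in\mathcal G_h}\Big|\sum_s v(s)\,Q_{h,s}[g]\Big|\ \ge\ \|v\|_1/\Lambda .$$

Let $|\mathcal G|=\max_h|\mathcal G_h|$. The tests need not decode the state or be sufficient statistics, and most of them may be useless. For example, let $S=2$, and suppose an unknown one of $D$ observed $\pm1$ coordinates has mean $\gamma$ in one state and $-\gamma$ in the other. The coordinates and the constant function satisfy Assumption 1 with $|\mathcal G|=D+1$ and $\Lambda=1/\gamma$. The rest of the observation is unrestricted, and policies may use it in any way.

**Learning goal.** Given a finite policy class $\Pi$, the learner interacts through ordinary episodes, without resets to intermediate states. With probability $1-\delta$ it should return $\hat\pi$ with $V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$. The number of episodes should be
$$\operatorname{poly}(S,K,H,\Lambda,1/\varepsilon,\log|\mathcal G|,\log|\Pi|,\log(1/\delta)).$$
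We assume no reachability condition and no structure on $\Pi$.

## 3 Related Literature

Earlier results can be grouped by how they handle observations.

**Approaches that model observations.** Jin et al. (2020) and Liu et al. (2022) learn revealing POMDPs with a number of episodes polynomial in $|\mathcal X|$. Zhan et al. (2023), Chen et al. (2023) and Liu et al. (2023) replace $|\mathcal X|$ by the logarithmic size of a realizable model class, and also treat predictive state representations. Their class must approximate the emission densities. With unrestricted emissions its bracketing number can be infinite, even for two states.

**Approaches that restrict memory.** Closest to this paper is Uehara et al. (2022). They compete with a class of policies of memory $L$, given a realizable class of value link functions. For revealing POMDPs their cost is exponential in $L$, and filter stability then gives quasi-polynomial bounds for global optimality. Efroni et al. (2022) assume that the last $L$ steps determine the state exactly, and pay $K^L$. That structural assumption is incomparable to ours.

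| Work | Given to the learner | Benchmark | Cost of observations and memory |
|---|---|---|---|
| Jin et al. (2020); Liu et al. (2022) | No function class | Optimal policy | $\operatorname{poly}\lvert\mathcal X\rvert$ |
| Zhan et al.; Chen et al.; Liu et al. (2023) | Models of the emissions | Optimal policy | Log-size of the model class |
| Uehara et al. (2022) | Policies and link functions | Best given policy of memory $L$ | Exponential in $L$ |
| **Theorem 1** | Policies and tests | Best given policy, any memory | $\log\lvert\Pi\rvert+\log\lvert\mathcal G\rvert$ |
| **Theorem 2** | Encoders | Optimal policy | $\log\lvert\Phi\rvert$ |

*Table 1: Learning revealing POMDPs. Polynomial factors in the other parameters are omitted; ours are larger than those of the model-based methods.*

**Lower bounds.** A policy class alone does not permit efficient learning with rich observations (Krishnamurthy et al., 2016; Sekhari et al., 2021). Zhang and Jiang (2025) prove that offline evaluation of history-dependent policies is hard for algorithms that query the policy only on observed histories. SPLICE also queries it on histories that never occurred. It is therefore not model-free in their technical sense, although it uses no class of observation laws.

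**Related algorithmic approaches.** Besides the witness method of Modi et al. (2021), we use optimism with average Bellman errors (Jiang et al., 2017) and critics that depend on the future (Uehara et al., 2022). Our scripts resemble the scenarios of Ng and Jordan (2000). Evaluating policies on a pool of sampled observations recalls the policy emulators of Krishnamurthy et al. (2025), which are built for Block MDPs using resets. Lemma 5 is in the spirit of the decoupling argument of Russo and Van Roy (2016).

## 4 Main Algorithmic Framework

The algorithm rests on the following dual form of Assumption 1.

**Lemma 1.** For each $v\in[-1,1]^S$ there is $y\in\operatorname{ac}(\mathcal G_h)$, combining at most $S+1$ tests, with $\Lambda Q_{h,s}[y]=v(s)$ for all $s$.

*Proof.* By Assumption 1, the support function of $\operatorname{ac}\{(Q_{h,s}[g])_s:g\in\mathcal G_h\}$ dominates that of the cube $[-1/\Lambda,1/\Lambda]^S$. The hull therefore contains the cube. Carathéodory's theorem bounds the number of tests. ∎

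In each round, the algorithm collects a *pool* $\mathcal P_h$ of $n$ futures for every layer. Let $\mathcal X_h$ be the set of their first observations. The pools induce the following objects.

**Spliced histories.** Let $\mathcal H_h=\mathcal X_1\times[K]\times\dots\times\mathcal X_{h-1}\times[K]$, with $\mathcal H_1=\{\emptyset\}$.

**Scripts.** A script at layer $h$ is a graph with $S$ nodes in each layer $k=h,\dots,H$, and a start node in layer $h$. Each node in layer $k$ is labelled by an element of $\mathcal X_k$ or by "stop". For $k<H$, it has one successor in layer $k+1$ for each action.

We can run $\pi$ on a script from any history $\tau$. At a node labelled $x$, append $x$ and $a=\pi(\tau,x)$ to $\tau$, then follow the edge for $a$. The output is $2$ if a stop label is met, and otherwise the payoff of the completed trajectory. Let $\mathcal F_h^\pi$ be the class of functions of $\tau$ obtained in this way. It depends only on $\mathcal P_h,\dots,\mathcal P_H$, and
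$$|\mathcal F_h^\pi|\le S\big((n+1)S^K\big)^{SH}.$$

**Critics.** A critic for $\pi$ is a sequence of functions
$$\ell_h\in S\Lambda\cdot\operatorname{ac}\{(\tau,\omega_h)\mapsto F(\tau)g(\omega_h):F\in\mathcal F_h^\pi,\ g\in\mathcal G_h\},\qquad \ell_{H+1}=R.$$
Its residual at layer $h$ is
$$D_h(\tau,\omega_h)=\ell_h(\tau,\omega_h)-K\,\mathbf 1\{a_h=\pi(\tau,x_h)\}\,\ell_{h+1}\big((\tau,x_h,a_h),\omega_{h+1}\big).$$
Importance weighting and telescoping give
$$\mathbb E_{\pi,1}[\ell_1]-V^\pi=\sum_{h=1}^H\mathbb E_{\pi,h}[D_h(\tau_h,\omega_h)].\tag{1}$$

Set $\mathcal F^\pi_{H+1}=\{R\}$ and $\mathcal G_{H+1}=\{1\}$. Let $\mathcal A_h^\pi$ contain the two types of *atoms*
$$\tfrac12F(\tau)g(\omega_h)\quad\text{and}\quad\tfrac12\mathbf 1\{a_h=\pi(\tau,x_h)\}F'(\tau,x_h,a_h)g'(\omega_{h+1}),$$
where $(F,g)\in\mathcal F_h^\pi\times\mathcal G_h$ and $(F',g')\in\mathcal F_{h+1}^\pi\times\mathcal G_{h+1}$. Atoms take values in $[-1,1]$. Every residual lies in $M\operatorname{ac}(\mathcal A_h^\pi)$, where $M=4KS\Lambda$.

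**Witnesses.** Define a class of functions of the history,
$$\mathcal C_h^\pi=\{\tau\mapsto A(\tau,\bar\omega):A\in\mathcal A_h^\pi,\ \bar\omega\in\mathcal P_h\}.$$
Let $\mathcal Y_h$ contain all sums $\sum_{i=1}^{S+1}\lambda_ig_i$ with $g_i\in\mathcal G_h$, $\lambda_i\in\mathbb Z/n$ and $\sum_i|\lambda_i|\le1$. Let $\operatorname{clip}_\eta$ be the projection onto $[-\eta,\eta]$, where $\eta$ always ranges over $\{1/n,2/n,\dots,1\}$. A witness is a clipped and rescaled member of $\operatorname{ac}(\mathcal C_h^\pi)$ that correlates best with some $y\in\mathcal Y_h$.

**Parameters.** For a large absolute constant $c_0$, put
$$J=\lfloor3HS\log_2n\rfloor+1,\qquad \iota=c_0\big(HSK\log n+S\log|\mathcal G|+\log(|\Pi|/\delta)\big),\qquad \zeta=\sqrt{\iota/n}.$$
Take the least integer $n\ge2$ such that
$$\zeta\le\frac{\varepsilon}{960\,HMS^{3/2}\Lambda J}.\tag{2}$$

> **Algorithm 1: SPLICE**
>
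> Choose any $\pi_0\in\Pi$. For $t=1,\dots,J$, using fresh episodes for every sample:
>
> 1. **Build pools.** For each $h$, collect $n$ futures $\omega_h$ into $\mathcal P_h$. Each episode follows a uniformly chosen policy among $\pi_0,\dots,\pi_{t-1}$ before layer $h$, and acts uniformly from then on.
> 2. **Collect data.** For $1\le j<t$ and each $h$, form an $n$-sample empirical version $\widehat{\mathbb E}_{j,h}$ of $\mathbb E_{\pi_j,h}$. Form $\widehat{\mathbb E}_0$ from $n$ uniformly random episodes.
> 3. **Fit.** Choose $\pi_t\in\Pi$ and a critic for it that maximize $\widehat{\mathbb E}_0[\ell_1]$ subject to
> $$\big|\widehat{\mathbb E}_{j,h}[w(\tau_h)D_h(\bar\tau,\omega_h)]\big|\le4M\sqrt J\zeta\tag{3}$$
> for all $1\le j<t$, $h\in[H]$, $w\in\mathcal W_{j,h}$ and $\bar\tau\in\mathcal H_h$. If this is infeasible, choose arbitrarily.
> 4. **Find witnesses.** For each $h$, draw $n$ samples under $\mathbb E_{\pi_t,h}$. For each $y\in\mathcal Y_h$ and each $\eta$, let $c_{y,\eta}\in\operatorname{ac}(\mathcal C_h^{\pi_t})$ maximize the empirical mean of $y(\omega_h)\operatorname{clip}_\eta(c(\tau_h))$. Store all functions $w_{y,\eta}=\operatorname{clip}_\eta(c_{y,\eta})/\eta$ in $\mathcal W_{t,h}$.
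>
> Run each $\pi_t$ for $n$ episodes, and return the one with the best average payoff.

In (3), the witness reads the real history $\tau_h$, while the policy and critic read the spliced history $\bar\tau$.

**Theorem 1.** Let $\varepsilon,\delta\in(0,1)$ and let Assumption 1 hold. With probability at least $1-\delta$, SPLICE returns $\hat\pi\in\Pi$ with $V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$. The number of episodes is
$$\tilde O\left(\frac{H^7S^9K^2\Lambda^4}{\varepsilon^2}\Big(HSK+S\log|\mathcal G|+\log\frac{|\Pi|}{\delta}\Big)\right).$$
The same holds if each policy has its own known payoff $R^\pi\in[0,1]$.

The exponent of $\varepsilon$ is optimal, since the setting contains two-armed bandits.

**Remark 1 (The last layers).** Multi-step revealing conditions are usually imposed only for $h\le H'=H-m+1$. To cover this case, treat the uniformly random future $\omega_{H'}$ as the last observation of a POMDP with horizon $H'$. Let $R^\pi$ be $R$ times the indicator that the $m$ actions in this future agree with $\pi$. The new value of $\pi$ is $K^{-m}V^\pi$. Theorem 1 therefore applies with an extra factor $\tilde O(K^{2m})$.

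## 5 Global Optimality with an Encoder Class

We now derive both the tests and the policies from a single class of representations.

**Definition 1.** A POMDP is $(m,\gamma)$-revealing if $\|\sum_sv(s)Q_{h,s}\|_1\ge\gamma\|v\|_1$ for all $v\in\mathbb R^S$ and $h\le H-m+1$. The norm on the left is the total variation norm of a signed measure.

The $m$-step $\alpha$-weakly revealing POMDPs of Liu et al. (2022) satisfy this with $\gamma=\alpha/(\sqrt S K^{m-1})$.

**Assumption 2 (Encoder realizability).** Let $\nu_h=\frac1S\sum_sO_h(\cdot\mid s)$. The learner is given a finite class $\Phi$ of maps $\mathcal X\to\Delta([S])$. For each $h$, it contains a map $\phi_h^*$ with
$$O_h(dx\mid s)=S\,\phi_h^*(x)[s]\,\nu_h(dx).$$

Thus $\phi_h^*(x)$ is the posterior of the state given one observation, under a uniform prior. The learner is given no class for $\nu_h$. In a Block MDP, Assumption 2 is the usual decoder realizability. Any finite realizable model class $\Theta$ yields such a class with $|\Phi|\le H|\Theta|$.

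**Theorem 2.** Consider an $(m,\gamma)$-revealing POMDP with $R=\sum_hr_h(x_h)$ and $r_h\in[0,1/H]$. Under Assumption 2, one can learn, with probability at least $1-\delta$, a policy that is $\varepsilon$-optimal among all history-dependent policies. The number of episodes is
$$\operatorname{poly}(S,H,K^m,1/\gamma)\cdot\tilde O\left(\frac{\log(|\Phi|/\delta)}{\varepsilon^2}+\frac1{\varepsilon^4}\right).$$

## 6 Belief Classes Do Not Suffice

The literal analogue of the feature class of Modi et al. (2021) would contain the *belief map*, which sends the observed history to the posterior of the state. Backups are indeed linear in the belief. However, a combination lock in the style of Krishnamurthy et al. (2016) shows that such a class cannot replace our assumptions.

**Theorem 3.** For each $H\ge4$ there is a family of $(1,1)$-revealing POMDPs with $S=K=2$ and the following properties. Their optimal policies and their belief maps lie in known classes of size $2^{H-1}$. Any learner that finds a $\frac12$-optimal policy with probability at least $\frac12$ on every member needs at least $2^{H-4}-1$ episodes.

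## 7 Proofs

### 7.1 Proof Outline

For a residual $D_h$, define $e(\tau)\in\mathbb R^S$ by $e(\tau)(s)=Q_{h,s}[D_h(\tau,\cdot)]$. For any policy $\pi'$, any $|w|\le1$ and any fixed $\bar\tau$, conditioning on $s_h$ gives
$$\mathbb E_{\pi',h}[w(\tau_h)D_h(\bar\tau,\omega_h)]=\langle u,e(\bar\tau)\rangle,\qquad u(s)=\mathbb E_{\pi'}[w(\tau_h)\mathbf 1\{s_h=s\}].\tag{4}$$
Here $|u(s)|\le d_h^{\pi'}(s)$. The constraints (3) are thus bilinear in dimension $S$.

After establishing deviation bounds (Section 7.2), we show that every policy has a feasible optimistic critic (Section 7.3). If the pools cover a policy, a large term in (1) produces a witness for which (4) is large (Section 7.4). Two potential arguments then bound the number of rounds with a poor policy (Section 7.5).

### 7.2 Deviation Bounds

We use the following consequences of (2): $n\ge48J$, $n\ge\max(H,S,K)$, $HS\zeta\le1$, and $(S+1)\Lambda/n\le\zeta$. Also $J\ge S$.

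Fix a round $t$ and condition on the earlier rounds. Put $p_h=\frac1t\sum_{j=0}^{t-1}d_h^{\pi_j}$.

We may generate the pools as follows. For each $(h,s)$, take an infinite i.i.d. *stack* of futures with law $Q_{h,s}$. Draw counts $(n_{h,s})_s\sim\operatorname{Multinomial}(n,p_h)$. All stacks and count vectors are independent. The pool $\mathcal P_h$ consists of the first $n_{h,s}$ entries of each stack at layer $h$.

Let $\widehat Q_{h,s}$ average over those entries, and let $\xi_{h,s}=\min\{1,\sqrt{\iota/n_{h,s}}\}$. If $n_{h,s}=0$, set $\widehat Q_{h,s}=0$ and $\xi_{h,s}=1$. These objects appear only in the analysis.

For a policy $\pi$, define the backup at layer $h$ by
$$(\mathcal B\alpha)(\tau,s,x)=\sum_{s'}T_h(s'\mid s,a)\,\alpha((\tau,x,a),s'),\qquad a=\pi(\tau,x).$$
Starting from $\alpha_{H+1}=\tilde\alpha_{H+1}=R$, define
$$\alpha_h(\tau,s)=Q_{h,s}[\mathcal B\alpha_{h+1}(\tau,s,x_h)],$$
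$$\tilde\alpha_h(\tau,s)=2\xi_{h,s}+(1-\xi_{h,s})\,\widehat Q_{h,s}[\mathcal B\tilde\alpha_{h+1}(\tau,s,x_h)].$$
Then $\alpha_h\in[0,1]$, $\tilde\alpha_h\in[0,2]$, and $V^\pi=\sum_s\mu(s)\alpha_1(\emptyset,s)$.

For each $\pi$ we also simulate $n'=\lfloor n/(24J)\rfloor\ge n/(48J)$ *ghost episodes*. They use fresh randomness for the hidden states. On each visit to $(h,s)$, they read the first observation of the next entry of that stack, starting from the top. These episodes are i.i.d. with the true law of $\pi$. Their pairs $(\tau_h,s_h)$ use only stacks before layer $h$, so they are independent of $\mathcal C_h^\pi$.

**Lemma 2.** With probability at least $1-\delta/2$, the following hold in every round, for all $\pi\in\Pi$, $h$, $s$, $\bar\tau\in\mathcal H_h$, $A\in\mathcal A_h^\pi$ and $\eta$.

(a) If $np_h(s)\ge4\iota$, then $n_{h,s}\ge np_h(s)/4$.

(b) Write $\Delta=\widehat Q_{h,s}-Q_{h,s}$. Then
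$$|\Delta[\mathcal B\alpha_{h+1}(\bar\tau,s,\cdot)]|\le\xi_{h,s},\quad |\Delta[\mathcal B\tilde\alpha_{h+1}(\bar\tau,s,\cdot)]|\le2\xi_{h,s},\quad|\Delta[\mathbb E_{\tau\sim\rho}A(\tau,\cdot)]|\le2\xi_{h,s}.$$
Here $\rho$ is either the point mass at $\bar\tau$ or, if $d_h^\pi(s)>0$, the law of $\tau_h$ under $\pi$ given $s_h=s$.

(c) For $1\le j<t$ and $w\in\mathcal W_{j,h}$, the estimate $\widehat{\mathbb E}_{j,h}[w(\tau_h)A(\bar\tau,\omega_h)]$ is within $2\zeta$ of its mean. For $h=1$, so is $\widehat{\mathbb E}_0[A(\emptyset,\omega_1)]$.

(d) At most $\max\{\iota,\,nd_h^\pi(s)/(4J)\}$ ghost episodes of $\pi$ visit $(h,s)$.

(e) For all $c\in\operatorname{ac}(\mathcal C_h^\pi)$, the ghost average of $(|c(\tau_h)|-\eta)_+$ is within $5\sqrt{\iota/n'}$ of its mean.

(f) For all $y\in\mathcal Y_h$ and $c\in\operatorname{ac}(\mathcal C_h^{\pi_t})$,
$$\mathbb E_{\pi_t,h}[y\operatorname{clip}_\eta(c)]\le\eta\,\mathbb E_{\pi_t,h}[y\,w_{y,\eta}]+10\zeta .$$

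*Proof.* Parts (a) and (d) follow from the Chernoff bounds in Fact A.1.

Part (b) is trivial when $\xi_{h,s}=1$. Otherwise, condition on all counts and on the stacks at the other layers. This fixes $\mathcal H_h$, $\tilde\alpha_{h+1}$ and the atoms of the second type, so Hoeffding's inequality applies. Atoms of the first type depend on $\mathcal P_h$, but only through the factor $\frac12\mathbb E_\rho F\in[0,1]$. For them it suffices to apply Hoeffding's inequality to each $g\in\mathcal G_h$.

Part (c) is Hoeffding's inequality on fresh data. Part (e) is Fact A.2. For (f), Fact A.2 bounds the deviation of the objective in step 4 by $5\zeta$, uniformly in $c$. Apply this bound to $c$ and to the empirical maximizer.

Each application fails with probability at most $2\cdot2^{-\iota}$. The total number of applications, and the size of each $\mathcal C_h^\pi$, are at most $\exp(O(HSK\log n+S\log|\mathcal G|+\log|\Pi|))$. For large $c_0$, the size condition in Fact A.2 holds and a union bound finishes the proof. ∎

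We work on this event from now on. Call $\pi$ *covered* in round $t$ if
$$d_h^\pi(s)\le\max\{t\,p_h(s),\ \kappa\}\quad\text{for all }h,s,\qquad\text{where }\kappa=4J\zeta^2 .$$

**Lemma 3.** For $j<t$, we have $\sum_sd_h^{\pi_j}(s)\xi_{h,s}\le2\sqrt{JS}\,\zeta$. If $\pi$ is covered, then:

1. $\sum_sd_h^\pi(s)\xi_{h,s}\le6J\zeta$.
2. If $c\in\operatorname{ac}(\mathcal C_h^\pi)$ and $|c|\le\eta$ on $\mathcal H_h$, then $\mathbb E_\pi(|c(\tau_h)|-\eta)_+\le83J\zeta$.

*Proof.* Lemma 2(a) gives $\xi_{h,s}\le2\zeta/\sqrt{p_h(s)}$; when $np_h(s)<4\iota$, the right side exceeds one. For a distribution $d$, the states with $d(s)\le Jp_h(s)$ therefore contribute at most
$$2\zeta\sum_s\sqrt{Jd(s)}\le2\sqrt{JS}\,\zeta$$
to $\sum_sd(s)\xi_{h,s}$. For $d=d_h^{\pi_j}$, these are all the states. For a covered policy, the remaining states contribute at most $S\kappa\le4J\zeta$. This proves the first two claims.

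For the last claim, suppose $d_k^\pi(s)>\kappa$. Then $np_k(s)\ge nd_k^\pi(s)/J>4\iota$, so
$$n_{k,s}\ge nd_k^\pi(s)/(4J)>\iota .$$
By Lemma 2(d), the ghost episodes read only pool entries from this stack. Every other stack is read at most $\iota$ times. Hence all but $HS\iota$ ghost histories lie in $\mathcal H_h$, where $(|c|-\eta)_+$ vanishes. By Lemma 2(e), the mean is at most
$$HS\iota/n'+5\sqrt{\iota/n'}\le48HSJ\zeta^2+35\sqrt J\zeta\le83J\zeta.\qquad∎$$

### 7.3 Optimism

**Lemma 4.** In every round, each $\pi\in\Pi$ has a critic that satisfies (3) and has $\mathbb E_{\pi,1}[\ell_1]\ge V^\pi$.

*Proof.* Draw a script at random, making all choices independently. Label node $(k,s)$ "stop" with probability $\xi_{k,s}$. Otherwise, label it with the first observation of a uniformly chosen pool entry from stack $(k,s)$. Draw its successor under action $a$ from $T_k(\cdot\mid s,a)$.

A run visits at most one node per layer, so its expected output from $(h,s)$ is $\tilde\alpha_h(\tau,s)$. Thus $\tilde\alpha_h(\cdot,s)$ lies in the convex hull of $\mathcal F_h^\pi$.

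By Lemma 1, choose $\psi_{h,s}\in\Lambda\operatorname{ac}(\mathcal G_h)$ with $Q_{h,s'}[\psi_{h,s}]=\mathbf 1\{s'=s\}$. Then
$$\ell_h(\tau,\omega_h)=\sum_s\tilde\alpha_h(\tau,s)\psi_{h,s}(\omega_h)$$
is a critic, and $Q_{h,s}[\ell_h(\tau,\cdot)]=\tilde\alpha_h(\tau,s)$.

*Feasibility.* For $\bar\tau\in\mathcal H_h$, Lemma 2(b) gives
$$|e(\bar\tau)(s)|=\big|\tilde\alpha_h(\bar\tau,s)-Q_{h,s}[\mathcal B\tilde\alpha_{h+1}(\bar\tau,s,\cdot)]\big|\le4\xi_{h,s}.$$
By (4), Lemma 3 and Lemma 2(c), the left side of (3) is at most $8\sqrt{JS}\,\zeta+2M\zeta\le4M\sqrt J\zeta$.

*Value.* We show by backward induction that $\tilde\alpha_h\ge\alpha_h$ on $\mathcal H_h\times[S]$. Write $\xi=\xi_{h,s}$; the case $\xi=1$ is immediate. Appending a pool observation and an action to $\bar\tau\in\mathcal H_h$ gives a member of $\mathcal H_{h+1}$. The inductive hypothesis and Lemma 2(b) therefore give
$$\tilde\alpha_h\ge2\xi+(1-\xi)(\alpha_h-\xi)=\alpha_h+\xi(1-\alpha_h+\xi)\ge\alpha_h .$$
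Averaging the case $h=1$ over $\mu$ completes the proof. ∎

### 7.4 From Spliced Histories to the Bellman Error

**Lemma 5.** Suppose $\pi=\pi_t$ is covered in round $t$. Then every residual $D_h$ of a critic for $\pi$ satisfies
$$\mathbb E_{\pi,h}[D_h(\tau_h,\omega_h)]\le S^{3/2}\max_{w\in\mathcal W_{t,h},\ \bar\tau\in\mathcal H_h}\big|\mathbb E_{\pi,h}[w(\tau_h)D_h(\bar\tau,\omega_h)]\big|+120MS^{3/2}\Lambda J\zeta .$$

*Proof.* For $w\in\mathcal W_{t,h}$, let $u_w$ be the vector in (4) for the policy $\pi$. Note that $\|u_w\|_1\le1$.

*Step 1: pass to the pool.* Define $z(\tau)\in\mathbb R^S$ by $z(\tau)(s)=\widehat Q_{h,s}[D_h(\tau,\cdot)]/M$. Each coordinate of $z$ lies in $\operatorname{ac}(\mathcal C_h^\pi)$. Apply Lemma 2(b), with each choice of $\rho$, and then Lemma 3(1). This gives
$$\big|\mathbb E_{\pi,h}[D_h]-M\,\mathbb E_\pi[z(\tau_h)(s_h)]\big|\le12MJ\zeta,\qquad\big|\langle u_w,e(\bar\tau)-Mz(\bar\tau)\rangle\big|\le12MJ\zeta.\tag{5}$$

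*Step 2: choose coordinates.* Let $Z=\operatorname{ac}\{z(\bar\tau):\bar\tau\in\mathcal H_h\}$. By Fact A.3, there is an orthonormal basis $v_1,\dots,v_S$ such that
$$b_kv_k\in Z,\qquad\text{where }b_k=\max_{z'\in Z}\langle z',v_k\rangle/\sqrt S\in[0,1].$$
Put $c_k(\tau)=\langle z(\tau),v_k\rangle/\sqrt S$. Since $\|v_k\|_1\le\sqrt S$, we have $c_k\in\operatorname{ac}(\mathcal C_h^\pi)$. Moreover $|c_k|\le b_k$ on $\mathcal H_h$, and
$$\mathbb E_\pi[z(\tau_h)(s_h)]=\sqrt S\sum_{k=1}^S\mathbb E_\pi[c_k(\tau_h)v_k(s_h)].\tag{6}$$

*Step 3: replace each coordinate by a witness.* Fix $k$, and choose a grid value $\eta\in[b_k,b_k+1/n]$. Apply Lemma 1 to $v_k$ and round the coefficients toward zero. This gives $y\in\mathcal Y_h$ with
$$|\Lambda Q_{h,s}[y]-v_k(s)|\le(S+1)\Lambda/n\le\zeta\quad\text{for all }s.$$
With $w=w_{y,\eta}$, we obtain
$$\begin{aligned}
\mathbb E_\pi[c_k(\tau_h)v_k(s_h)]
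&\le\mathbb E_\pi[\operatorname{clip}_\eta(c_k(\tau_h))\,v_k(s_h)]+83J\zeta\\
&\le\Lambda\,\mathbb E_{\pi,h}[\operatorname{clip}_\eta(c_k)\,y]+(83J+1)\zeta\\
&\le\Lambda\eta\,\mathbb E_{\pi,h}[w\,y]+(83J+10\Lambda+1)\zeta\\
&\le\eta\langle u_w,v_k\rangle+(83J+10\Lambda+2)\zeta\\
&\le\langle u_w,b_kv_k\rangle+(83J+13\Lambda)\zeta .
\end{aligned}$$
The first line is Lemma 3(2). The second and fourth condition on $s_h$. The third is Lemma 2(f). The last uses $|\langle u_w,v_k\rangle|\le1$ and $1/n\le\zeta$.

Since $b_kv_k\in Z$, we have $\langle u_w,b_kv_k\rangle\le\max_{\bar\tau}|\langle u_w,z(\bar\tau)\rangle|$. Substitute this into (6) and use both parts of (5). The additive error is at most
$$MS^{3/2}(83J+13\Lambda+24J)\zeta\le120MS^{3/2}\Lambda J\zeta.\qquad∎$$

### 7.5 Proof of Theorem 1

Let $V^*=\max_{\pi\in\Pi}V^\pi$. Call round $t$ *poor* if $V^{\pi_t}<V^*-\varepsilon/2$. We show that fewer than $J$ rounds are poor.

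*Rounds with an uncovered policy.* In such a round, some $(h,s)$ has
$$d_h^{\pi_t}(s)>\max\Big\{\sum_{j<t}d_h^{\pi_j}(s),\ \kappa\Big\}.$$
The running sum then at least doubles and exceeds $\kappa\ge4/n$. If this happens $N\ge2$ times for one pair, the last occurrence requires $1>2^{N-2}\kappa$, so $N<\log_2n$. There are thus at most $HS\log_2n$ such rounds.

*Poor rounds with a covered policy.* By Lemma 4 and Lemma 2(c), the critic selected in step 3 satisfies
$$\mathbb E_{\pi_t,1}[\ell_1]\ge V^*-4M\zeta\ge V^*-\varepsilon/4 .$$
By (1), some layer $h$ has $\mathbb E_{\pi_t,h}[D_h]\ge\varepsilon/(4H)$. Assign the round to one such layer.

By (2), the additive term in Lemma 5 is at most $\varepsilon/(8H)$. So there are $w\in\mathcal W_{t,h}$ and $\bar\tau\in\mathcal H_h$ whose vectors $u_t=u_w$ and $e_t=e(\bar\tau)$ satisfy
$$|\langle u_t,e_t\rangle|\ge\frac{\varepsilon}{8HS^{3/2}}\ge120MJ\zeta,\qquad\|u_t\|_2\le1,\qquad\|e_t\|_2\le M\sqrt S.$$
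For each earlier round $j$ assigned to $h$, constraint (3), Lemma 2(c) and (4) give $|\langle u_j,e_t\rangle|\le6M\sqrt J\zeta$.

Let $\Sigma_t=(\zeta^2/S)I+\sum_ju_ju_j^\top$, where the sum is over those earlier rounds. Then
$$\|e_t\|_{\Sigma_t}^2\le M^2\zeta^2+36M^2J^2\zeta^2\le37M^2J^2\zeta^2 .$$
Cauchy–Schwarz gives $\|u_t\|_{\Sigma_t^{-1}}\ge1$, so adding $u_tu_t^\top$ at least doubles the determinant. If $N$ rounds are assigned to $h$, bounding the determinant through the trace yields
$$2^N\le(1+N/\zeta^2)^S\le(1+Jn)^S\le n^{2S}.$$
Over all layers, there are at most $2HS\log_2n$ such rounds.

*Conclusion.* At most $3HS\log_2n<J$ rounds are poor, so some $\pi_t$ has value at least $V^*-\varepsilon/2$. With probability at least $1-\delta/2$, all final payoff estimates are accurate to $\zeta\le\varepsilon/4$. The returned policy then has value at least $V^*-\varepsilon$.

The algorithm uses $O(J^2Hn)$ episodes, and (2) gives $n=\tilde O(\iota H^4S^7K^2\Lambda^4/\varepsilon^2)$. This is the stated bound. Scripts and critics were defined separately for each policy, so the proof also applies to policy-dependent payoffs. ∎

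### 7.6 Proof of Theorem 2

We construct $\mathcal G$ and $\Pi$ from $\Phi$ without using the unknown POMDP. Let $\mathcal T(\sigma)$ be the set of pairs $(\tilde\mu,\tilde T)$ whose distributions all lie in a fixed $\ell_1$ net of $\Delta([S])$ with radius $\sigma$. Its log-size is $O(HS^2K\log(3/\sigma))$. Replacing $(\mu,T)$ by a nearest member changes the law of any trajectory or future by at most $H\sigma$ in $\|\cdot\|_1$.

**Tests.** For $\phi\in\Phi^H$ and transitions from $\mathcal T(\gamma/(8H))$, define
$$L_s(\omega_h)=\sum_{s_h=s,\ s_{h+1},\dots,s_H}\ \prod_{k=h}^H\phi_k(x_k)[s_k]\prod_{k=h}^{H-1}\tilde T_k(s_{k+1}\mid s_k,a_k).$$
Let $\mathcal G_h$ contain all functions $\operatorname{sign}(\sum_s\tilde v(s)L_s)$, where $\tilde v$ ranges over a $(\gamma/8)$-net of the $\ell_1$ unit sphere.

Fix $h\le H-m+1$ and $\|v\|_1=1$. Take $\phi=\phi^*$ and the nearest $\tilde v$ and $\tilde T$. Let $\tilde Q_{h,s}$ be the law of the future under $\tilde T$ and the true emissions. Then $L_s$ is the density of $\tilde Q_{h,s}$ with respect to a measure that does not depend on $s$. The corresponding test $g$ therefore attains $\|\sum_s\tilde v(s)\tilde Q_{h,s}\|_1$.

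This signed measure is within $\gamma/4$ of $\sum_sv(s)Q_{h,s}$. Hence $\sum_sv(s)Q_{h,s}[g]\ge\gamma-2(\gamma/4)$. Assumption 1 holds on these layers with
$$\Lambda=2/\gamma,\qquad\log|\mathcal G|\le H\log|\Phi|+\tilde O(HS^2K).$$

**Policies.** Put $\sigma=\varepsilon/(20H^2)$. Let $\widetilde{\mathcal M}$ have the true emissions and the nearest dynamics in $\mathcal T(\sigma)$.

For $b\in\mathbb R_+^S$, let $U_h(b)$ be the optimal reward in $\widetilde{\mathcal M}$ from layer $h$ onward, when $s_h$ has unnormalized law $b$ and $x_h$ has not yet been seen. It is a supremum of linear functions with coefficients in $[0,1]$. It is therefore positively homogeneous and 1-Lipschitz in $\ell_1$.

Let $\bar r_h(s)=\mathbb E[r_h(x_h)\mid s_h=s]$. Write $\odot$ for the coordinatewise product, and $\tilde T_{h,a}b$ for the image of $b$ under action $a$. With $U_{H+1}=0$, the Bellman equation is
$$U_h(b)=\langle\bar r_h,b\rangle+\mathbb E_{x\sim\nu_h}\Gamma_h(\phi_h^*(x),b),\qquad\Gamma_h(z,b)=\max_aU_{h+1}\big(\tilde T_{h,a}(Sz\odot b)\big).$$

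On $\Delta([S])^2$, the function $\Gamma_h$ takes values in $[0,S]$ and is $S$-Lipschitz in each argument. Sample $q=\tilde O(S^3/\sigma^2)$ points $\phi_h^*(x)$ with $x\sim\nu_h$, and round them to a fixed net of radius $\sigma/(4S)$. Apply Hoeffding's inequality with accuracy $\sigma/4$ to each $b$ in the same net, and to each $S\phi_h^*(x)[s]$, which has mean one. This shows that there exist net points $z_{h,1},\dots,z_{h,q}$ with
$$\sup_{b\in\Delta([S])}\Big|\frac1q\sum_i\Gamma_h(z_{h,i},b)-\mathbb E\,\Gamma_h(\phi_h^*(x),b)\Big|\le\sigma,\qquad\max_s\frac Sq\sum_iz_{h,i}(s)\le1+\sigma .$$

Round $\bar r_h$ to a vector $\tilde r_h$ on a grid of spacing $\sigma$. Set $\widehat U_{H+1}=0$ and
$$\widehat U_h(b)=\langle\tilde r_h,b\rangle+\frac1q\sum_i\max_a\widehat U_{h+1}\big(\tilde T_{h,a}(Sz_{h,i}\odot b)\big).$$
By homogeneity, the errors $\epsilon_h=\sup_{b\in\Delta([S])}|\widehat U_h(b)-U_h(b)|$ satisfy $\epsilon_h\le2\sigma+(1+\sigma)\epsilon_{h+1}$. Hence $\epsilon_h\le4H\sigma$.

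The Bayes filter of $\widetilde{\mathcal M}$ depends only on $(\phi^*,\tilde\mu,\tilde T)$. Consider the policy that runs this filter and, at posterior $b$, maximizes $\widehat U_{h+1}(\tilde T_{h,a}b)$. It plays a fixed action if the filter is undefined. This policy loses at most $8H\sigma$ per layer in $\widetilde{\mathcal M}$. In the true POMDP its suboptimality is therefore at most $8H^2\sigma+2H\sigma\le\varepsilon/2$.

Let $\Pi$ contain this policy for every choice of $\phi\in\Phi^H$ and of the net points $(\tilde\mu,\tilde T,\tilde r,z)$. Then
$$\log|\Pi|\le H\log|\Phi|+\tilde O(HS^2K+H^5S^4/\varepsilon^2).$$
Theorem 1 and Remark 1, with accuracy $\varepsilon/2$, finish the proof. ∎

### 7.7 Proof of Theorem 3

An instance has a code $\theta\in[2]^{H-1}$. The state starts good, and remains good exactly while the actions agree with $\theta$. At each layer $h<H$, the set $[N]$ is split into two halves, where $N=16H4^H$. The observation is uniform on one half in the good state and on the other half in the bad state. At layer $H$ the state is shown, and the payoff is one if it is good.

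The emissions have disjoint supports, so the POMDP is $(1,1)$-revealing. The code determines both the optimal policy and the belief map.

Draw the code and the halves uniformly. Suppose a learner uses $n<2^{H-4}-1$ episodes, and run its output policy for one further episode. An observation repeats within some layer $h<H$ with probability at most $2H(n+1)^2/N\le1/8$. Until that happens, each new observation is uniform over the unseen symbols, whatever the state.

We can thus couple the interaction, with failure probability at most $1/8$, to one whose observations before layer $H$ are independent of $\theta$. There, $n+1$ episodes find the code with probability at most $(n+1)2^{-(H-1)}<1/8$. The expected value of the output policy is therefore below $1/4$. A successful learner would have expected value at least $1/4$. ∎

## 8 Conclusion

Revealing POMDPs can be learned from polynomially many episodes without a model of the observations or a limit on memory. Tests that separate state distributions suffice to compete with any finite policy class, and an encoder class suffices for global optimality.

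These guarantees are statistical: SPLICE searches over $\Pi$ and over exponentially many scripts. We have not optimized the polynomial factors, and we do not know whether the $\varepsilon^{-4}$ term in Theorem 2 is necessary.

## A Auxiliary Results

**Fact A.1 (Chernoff bounds; Mitzenmacher and Upfal, 2005, Chapter 4).** Let $X$ be binomial with mean $a$. Then $\mathbb P(X\le a/4)\le e^{-9a/32}$, and $\mathbb P(X\ge r)\le2^{-r}$ for $r\ge6a$.

**Fact A.2 (Uniform deviation).** Let $\mathcal C$ be a class of $[-1,1]$-valued functions with $\log(2|\mathcal C|)\le\iota$. Fix a function $y$ with $|y|\le1$ and a 1-Lipschitz map $\sigma$ with $\sigma(0)=0$. For $N$ i.i.d. samples, with probability at least $1-2e^{-\iota}$,
$$\sup_{c\in\operatorname{ac}(\mathcal C)}\big|(\widehat{\mathbb E}-\mathbb E)[y\,\sigma(c)]\big|\le5\sqrt{\iota/N}.$$

*Proof.* Symmetrization, contraction, invariance under convex hulls and Massart's lemma bound the expectation of each one-sided supremum by $2\sqrt{2\iota/N}$ (Shalev-Shwartz and Ben-David, 2014, Chapter 26). McDiarmid's inequality adds $\sqrt{2\iota/N}$. ∎

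**Fact A.3 (John's axes).** Let $Z\subset\mathbb R^S$ be compact, convex and symmetric about the origin. There is an orthonormal basis $v_1,\dots,v_S$ with $S^{-1/2}\big(\max_{z\in Z}\langle z,v_k\rangle\big)v_k\in Z$ for every $k$.

*Proof.* John's theorem, applied in the span of $Z$, gives a centered ellipsoid $E$ with $E\subseteq Z\subseteq\sqrt S E$. Take its principal axes and complete them to an orthonormal basis. ∎
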